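# Which Tasks Does a Self-Improvement Use Up? Valid Benchmark Reuse by Replacing Only the Tasks That Flip

Claude

*Autonomous unpublished manuscript*

## Abstract

As a self-improving system keeps consulting one benchmark, its proposals adapt to that benchmark and ordinary tests lose their validity. The standard remedies charge each promotion to the whole benchmark, through stricter tests, added noise, or complete replacement. We ask which tasks a promotion actually uses up. For pass/fail evaluation, they are exactly the tasks whose outcome it flips. We propose SWAP (**S**elective **W**ithdrawal **A**fter **P**romotion), which replaces these tasks and keeps all others. The ordinary paired sign test then holds its nominal level conditionally on the entire history, in finite samples and with no penalty for adaptivity, even if the withdrawn tasks are shown to the proposer. A randomized version also keeps its power against every adaptive proposer. It keeps up with all improvements of size at least $\Delta_0$ whose wins exceed their losses by a constant factor, using $\tilde O(1/\Delta_0)$ labeled tasks over the whole run. This is optimal up to logarithms, whereas history counting needs $\Omega(1/\Delta_0^2)$. Conversely, retaining any fixed fraction of the flipped tasks destroys conditional validity.

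## 1 Introduction

Self-improving agents propose changes to themselves and keep those that beat the current system on a benchmark. Each verdict influences the next proposal, so later candidates depend on the tasks used to judge them. Three remedies are standard.

- **History counting.** The error budget is divided among all possible sequences of verdicts (Blum and Hardt, 2015; Feng et al., 2022).
- **Noise addition.** Verdicts are made differentially private, with noise that grows with the number of promotions (Dwork et al., 2015; Hardt, 2017).
- **Full replacement.** A new benchmark is drawn after every promotion (Renggli et al., 2019).

Sun et al. (2026) develop the first remedy into REUSE, which combines history counting with an exact paired sign test. Its significance level shrinks exponentially in the number of promotions. They prove that threshold rules on a fixed benchmark with bounded scores cannot avoid this, and they suggest refreshed benchmarks as a future direction.

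Their test looks only at the tasks on which the candidate and the incumbent disagree. This raises a question: *which tasks does a promotion use up?* One might hope that replacing the flipped tasks is enough. However, every rejected candidate also reveals something about its own tasks. Those tasks stay in the benchmark, and the information accumulates. With scores in $\{0,\frac12,1\}$, it suffices to force a false promotion (Remark 2).

In this paper, we show that the hope is nevertheless correct for pass/fail scores, because the remaining information has a fixed direction. On a task that the incumbent fails, a candidate can only win. On a task that the incumbent passes, it can only lose. A rejection is therefore evidence that the benchmark flatters the incumbent, and such evidence cannot help any challenger. The direction of a task reverses only when the task flips, which is when we replace it.

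Our main contributions are:

- We prove that, under SWAP, every candidate's evidence is stochastically dominated by its evidence on fresh data, conditionally on the history (Theorem 1). The replacement tasks also certify cumulative progress with no multiplicity correction (Proposition 1).
- We give a randomized gate whose validity and power both hold against all adaptive proposers. The whole run costs only a constant multiple of the initial benchmark size (Theorem 2).
- We show that both the won and the lost tasks must be replaced (Theorem 3).
- When no new tasks are available, we obtain a valid gate that can make $\Omega(\bar n/\ln\bar n)$ promotions on $\bar n$ tasks (Proposition 2). With two or more candidates per round, REUSE never makes more than $\sqrt{2\bar n}$.

## 2 Methodology and Theoretical Guarantees

This section defines the setting and states the guarantees. Complete proofs are in Appendix A.

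### 2.1 Setting and objective

We follow the pass/fail setting of Sun et al. (2026). Tasks $w$ have distribution $Q$ on a standard Borel space and include any evaluation randomness. A system $A$ has outcome $A(w)\in\{0,1\}$ and performance $V(A)=\int A\,dQ$.

In round $t$, the proposer submits $B_{t,1},\dots,B_{t,K}$ against the incumbent $A_{t-1}$. Put $B_{t,0}=A_{t-1}$. A *gate* selects $y_t\in\{0,\dots,K\}$, and $A_t=B_{t,y_t}$. Define
$$F_{t,k}=\{w:B_{t,k}(w)\ne A_{t-1}(w)\},\qquad d_{t,k}=Q(F_{t,k}),\qquad \Delta_{t,k}=V(B_{t,k})-V(A_{t-1}).$$
We write $F_t,d_t,\Delta_t$ for these quantities at $k=y_t$. The tasks in $F_t$ *flip* in round $t$. A promotion ($y_t\ne0$) is *false* if $\Delta_t\le0$. The objective is to avoid all false promotions with probability at least $1-\alpha$, where $\alpha\in(0,1)$.

A *fresh set* consists of a Poisson($n$) number of independent draws from $Q$, where $n\ge1$. It is thus a Poisson process with intensity $nQ$, and its parts in disjoint regions are independent. For multisets of tasks, $+$ denotes union, $S|_G$ restriction to a region $G$, and $S(G)$ the number of tasks in $G$.

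Round $t$ uses a benchmark $S_{t-1}$, starting from a fresh set $S_0$. Let $n_{+,k}$ and $n_{-,k}$ count the wins and losses of candidate $k$ against the incumbent on it. Let $R_t$ be the tasks withdrawn in round $t$. Let $\xi$ collect $A_0$, the development data, and the proposer's randomness.

**Assumption 1 (Independent tasks).** The tuple $\xi$, the fresh sets, and the gate's random numbers are mutually independent.

**Assumption 2 (Feedback).** The candidates and the gate's parameters in round $t$ are determined by $\mathcal F_{t-1}=\sigma(\xi,y_{1:t-1},R_{1:t-1})$, through jointly measurable maps.

Both assumptions are in force throughout. Assumption 2 is weaker than decision-only feedback, since the proposer may inspect every benchmark task that a promotion fixed or broke.

### 2.2 SWAP

**Algorithm 1** (SWAP at round $t$)

1. Apply the gate to $S_{t-1}$ to obtain $y_t$.
2. Withdraw $R_t=S_{t-1}|_{F_t}$.
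3. Draw a fresh set and let $N_t$ be its restriction to $F_t$.
4. Set $S_t=S_{t-1}|_{F_t^c}+N_t$, and return $(y_t,R_t)$ to the proposer.

A round without promotion changes nothing, and a promotion adds $nd_t$ tasks on average. In binary classification, $F_t$ is the region where the two predictions differ. Step 3 can then be carried out on unlabeled inputs, and only $N_t$ needs labels. Section 3 treats the case in which no new tasks can be drawn.

**Definition 1 (Monotone gate).** A function of a benchmark *favors* $A$ if it never decreases when we add a task that $A$ passes, and never increases when we add a task that $A$ fails. It *opposes* $A$ if its negative favors $A$. Let $q_t(k\mid S)$ be the probability that the gate selects $k$ on benchmark $S$. The gate is *monotone* if, for every $k\in\{0,\dots,K\}$, the function $q_t(k\mid\cdot)$ favors $A_{t-1}$ with respect to additions of tasks outside $F_{t,k}$.

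The main example is the *sign gate*. Let $\pi(a,b)=\mathbb P(\mathrm{Bin}(a+b,\frac12)\ge a)$. Candidate $k$ passes if $\pi(n_{+,k},n_{-,k})\le\delta_t$. The passing candidate with the largest $n_{+,k}-n_{-,k}$ is promoted, with ties broken by index. This is the promotion rule of REUSE, with a level $\delta_t\in(0,1)$ that we are free to choose.

**Theorem 1 (Conditional validity without a history penalty).** *Run SWAP with a monotone gate and any proposer. Let $\phi\ge0$ be a function of a benchmark that is determined by $\mathcal F_t$ and opposes $A_t$. If $S^\star$ is an independent fresh set, then*
$$\mathbb E[\phi(S_t)\mid\mathcal F_t]\le\mathbb E[\phi(S^\star)\mid\mathcal F_t].\tag{1}$$
*The sign gate is monotone, and for $k\ge1$ it satisfies*
$$\mathbb P(y_t=k\mid\mathcal F_{t-1})\le\delta_t\quad\text{on the event }\{\Delta_{t,k}\le0\}.\tag{2}$$
*In particular, if $\delta_t=\alpha/[Kt(t+1)]$, then with probability at least $1-\alpha$ no false promotion ever occurs.*

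This is the level one would use with a new benchmark in every round. Inequality (1) covers every statistic that increases with wins and decreases with losses, so confidence bounds and e-values of this kind carry over as well.

The replacement tasks also measure progress. Let $a_t$ and $b_t$ count the tasks in $N_1,\dots,N_t$ that were won and lost, respectively, by the promotion that brought them in.

**Proposition 1 (Cumulative certificate).** *For any gate and any $\alpha_c\in(0,1)$, with probability at least $1-\alpha_c$, for all $t$,*
$$\left|V(A_t)-V(A_0)-\frac{a_t-b_t}{n}\right|\le\frac1n\min_{j\ge1}\left\{2^{-j}(a_t+b_t)+2^j\ln\frac{2j(j+1)}{\alpha_c}\right\}.$$

The margin is of order $\sqrt{a_t+b_t}/n$ up to an iterated logarithm. It does not depend on the numbers of rounds, candidates, or promotions.

### 2.3 Power and total cost

The bias toward the incumbent protects validity but may cost power. A proposer could concentrate a good candidate on regions where earlier candidates were rejected. We claim no power guarantee for the sign gate against such a proposer, and use randomization to obtain one.

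Fix a horizon $T$ and $\kappa\in(0,\frac12]$. Set
$$L=\ln\frac{24nT^2K}{\alpha},\qquad \epsilon=\frac{\kappa}{10L},\qquad \delta=\frac{\alpha}{2TK},$$
$$E_{t,k}=\bigl(1+\epsilon(1-\kappa)\bigr)^{n_{+,k}}\bigl(1-\epsilon(1+\kappa)\bigr)^{n_{-,k}}.$$
The *soft gate* draws $y_t$ with probabilities proportional to $\omega_0=1$ and $\omega_k=\delta E_{t,k}$ for $k\ge1$.

**Theorem 2 (Adaptive power at a bounded total cost).** *Run SWAP with the soft gate for $T$ rounds against any proposer. With probability at least $1-\alpha$, all of the following hold.*

1. *Every promotion satisfies $\Delta_t>\kappa d_t$.*
2. *In every round, with or without a promotion,*
$$\Delta_t\ge\max_{1\le k\le K}\{\Delta_{t,k}-2\kappa d_{t,k}\}-\frac{30L^2}{\kappa n}.$$
3. *At most $3n/\kappa+2L$ tasks ever enter the benchmark.*

Suppose $n\ge120L^2/(\kappa\Delta_0)$. Whenever some candidate has $\Delta_{t,k}\ge\max\{\Delta_0,4\kappa d_{t,k}\}$, the round then gains at least $\Delta_{t,k}/4$. The entire run uses $\tilde O(1/(\kappa^2\Delta_0))$ tasks. Unlike the power result of Sun et al., this applies to the candidates that arise during the adaptive search.

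### 2.4 The flipped tasks must be replaced

Consider a more general rule with parameters $r_+,r_-,r_0\in[0,1]$. After a promotion, each task is withdrawn independently with probability $r(w)$, which equals $r_+$ on wins, $r_-$ on losses, and $r_0$ elsewhere. A Poisson process with intensity $n\,r(w)\,Q(dw)$ is then added. SWAP is the rule $(1,1,0)$, and a rolling refresh is $(r,r,r)$.

**Theorem 3 (Necessity).** *Suppose $c=2-r_+-r_->0$. Use the sign gate with $K=1$ at level $\alpha/T$, where $T\ge3$. There are pass/fail problems and decision-only proposers with the following properties.*

1. *For every $r_0$, inequality (2) fails in round 3 for all large $n$.*
2. *Let $\ell=\ln(T/\alpha)$ and $J=\lceil1000\ell/c^2\rceil$. If $T\ge J+2$ and $r_0\le1/(2J)$, the probability of a false promotion has limit inferior at least $1-1/\ell$ as $n\to\infty$.*

Thus a rule that retains a fixed fraction of the flipped tasks cannot be conditionally valid. To control even the overall error, it must replace an $\Omega(1/\ln T)$ fraction of all the other tasks at each promotion.

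**Remark 1 (Bounded scores).** For a score $s(A,w)\in[0,1]$, attach an independent uniform variable $U$ to each task and use the outcome $\mathbf 1\{U\le s(A,w)\}$. This preserves $V$. All our guarantees then apply, with $d_t=\int|s(A_t,w)-s(A_{t-1},w)|\,dQ$.

## 3 Comparison with History Counting

**Evidence per promotion.** After $p$ promotions, REUSE with its default parameters applies the sign test at level
$$\frac{\alpha}{2\,t(t+1)(p+1)(p+2)\binom{t-1}{p}K^{p+1}}.\tag{3}$$
Take $\alpha=0.05$ and $K=8$, as in its experiments, with $t=100$ and $p=10$. A candidate with no losses needs 103 wins under (3), and 21 wins under Theorem 1.

**Number of promotions.** For $K\ge2$, the level (3) is at most $2^{-p-3}$. Write $x=n_+-n_-$. The $p$-value is at least $\frac12$ if $x\le0$. If $x>0$, it is at least $2^{-x-1}$, since it suffices that the first $x$ coins and at least half of the others land heads. Passing therefore requires $x\ge p+2$. Net gains on $\bar n$ tasks sum to at most $\bar n$, so REUSE makes at most $\sqrt{2\bar n}$ promotions.

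**Total number of labels.** Consider $P=\lfloor1/\Delta_0\rfloor$ successive improvements, each of size $1/P$ and without losses. By the previous paragraph, REUSE needs $\Omega(\Delta_0^{-2})$ tasks to promote them all. So does full replacement, since each of its $P$ benchmarks needs $\Omega(P)$ tasks. Private gates analyzed by composition add noise of order $\sqrt P$ tasks, which calls for order $\Delta_0^{-3/2}$. For constant $\kappa$, Theorem 2 needs $\tilde O(\Delta_0^{-1})$ labeled tasks, not counting the unlabeled inputs screened in Step 3.

This rate is optimal up to logarithms, even with free unlabeled inputs. Split the inputs into $P$ cells of equal mass, each with its own uniformly random binary label. Let each candidate reverse the predictions on one new cell, so that it is a pure gain or a pure loss. A rule that uses fewer than $P$ labels must guess at least one decision, and it errs with probability at least $\frac12$.

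**A fixed benchmark.** Replacements can also be set aside in advance. Fix $m\ge1$ and $\lambda\in(0,1)$. Split one Poisson sample of mean size $(m+1)n$ uniformly at random into folds $0,\dots,m$.

For $j<m$, a task in fold $j$ is *active* while it has flipped exactly $j$ times. Let $x_t$ count the tasks in fold $m$ that have flipped at least $m$ times by round $t$. A candidate passes in round $t$ if its counts on the active tasks satisfy
$$n_+\ln(1+\lambda)+n_-\ln(1-\lambda)\ge2\lambda\Bigl(x_{t-1}+\ln\frac2\alpha\Bigr)+\ln\frac{2Kt(t+1)}{\alpha}.\tag{4}$$
The winner among the passing candidates is chosen as in the sign gate.

**Proposition 2 (No new tasks).** *For every decision-only proposer, this gate makes no false promotion with probability at least $1-\alpha$.*

Take $m=2$, $\lambda=\frac12$, and the $P$ loss-free improvements above. No task flips twice, so $x_t=0$. Each improvement has Poisson($n/P$) wins and needs $O(\ln(PK/\alpha))$ of them. By a Chernoff bound, all are promoted with probability at least $1-\alpha$ when $P$ is a small constant times $n/\ln(nK/\alpha)$. If the benchmark has a fixed size $\bar n$, draw the Poisson sample from it with mean $\bar n/2$. The chance of running out of tasks is $e^{-\Omega(\bar n)}$ and is added to the error.

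## 4 Related Work

**Statistical control of model updates.** History counting goes back to Blum and Hardt (2015) and Dwork et al. (2015). Feng et al. (2022) add error recycling, and Sun et al. (2026) and Wang et al. (2026) apply such counting to self-improving agents. Renggli et al. (2019) observe that no history penalty is needed if the whole test set is replaced at the first promotion. They also save labels by restricting to disagreements, a theme pursued by Balachandran (2026). Woodworth et al. (2018) sustain an adaptive analysis by repeatedly buying new samples. SWAP keeps the test levels of full replacement while discarding only the flipped tasks.

**Charging individual records.** The closest idea is due to Kaplan, Mansour and Stemmer (2021), whose sparse vector algorithm deletes the records that contribute to positive answers. See also Feldman and Zrnic (2021). That algorithm adds noise to nonnegative queries and guarantees approximate differential privacy. Theorem 1 needs no noise, handles signed comparisons, and loses nothing in the test level. The proof of Theorem 2 shares with that work, and with Hardt and Rothblum (2010), the idea that near misses are rare relative to successes. The soft gate is an exponential mechanism (McSherry and Talwar, 2007) applied to betting scores (Waudby-Smith and Ramdas, 2024).

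**Resampling and conditional inference.** Resampling only the variables involved in an event, and storing the resamples in advance, are ideas of Moser and Tardos (2010). Cheng, Spector and Janson (2025) reveal the data outside a shrinking region while keeping the data inside exactly i.i.d. Our retained tasks are not i.i.d. given the history, and we use the inequality of Harris (1960) to sign their bias. The attack behind Theorem 3 adapts the shifted probes of Hardt (2017) and Sun et al. (2026).

## 5 Discussion

On a pass/fail benchmark, a promotion uses up the tasks that it flips, and rejections never endanger the validity of the others. The cost of maintaining a benchmark is therefore governed by how much the deployed system changes.

The results have limits. Every comparison must be made against the current incumbent, and scores of rejected candidates must stay hidden. The label savings of Theorem 2 require that flips can be recognized cheaply. Otherwise Proposition 2 applies, and its power declines as tasks flip repeatedly. Theorem 3 concerns the stated family of replacement rules. We have not optimized the constants in Theorem 2 or run experiments.

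## A Proofs and Additional Theory

### A.1 Standard tools

Let $S$ be a fresh set. We use three facts from Last and Penrose (2017).

- **Product formula.** For bounded measurable $f>-1$, we have $\mathbb E\prod_{w\in S}(1+f(w))=\exp(n\int f\,dQ)$.
- **Mecke equation** (Theorem 4.1). For measurable $f\ge0$, we have $\mathbb E\sum_{w\in S}f(w,S)=n\int\mathbb Ef(w,S+w)\,Q(dw)$.
- **Harris–FKG inequality** (Theorem 20.4). Let $G$ be a measurable region. Suppose bounded measurable $f$ and $g$ are both nondecreasing under additions in $G$ and nonincreasing under additions outside $G$. Then $\mathbb E[f(S)g(S)]\ge\mathbb Ef(S)\,\mathbb Eg(S)$.

We also use Ville's inequality: a nonnegative martingale with mean one ever reaches $1/\beta$ with probability at most $\beta$. Let $\mathcal G_t$ denote the complete past through round $t$, including the hidden benchmarks.

### A.2 Proof of the main guarantee

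**Lemma A1 (Conditional law of the benchmark).** *Given $\mathcal F_t$, the benchmark $S_t$ has a bounded density $g_t$ with respect to the law of a fresh set. Here $g_0=1$, and for an $\mathcal F_t$-measurable constant $c_t>0$,*
$$g_t(S)=c_t\;g_{t-1}\bigl(S|_{F_t^c}+R_t\bigr)\;q_t\bigl(y_t\,\big|\,S|_{F_t^c}+R_t\bigr).\tag{5}$$
*If the gate is monotone, then $g_t$ favors $A_t$.*

*Proof.* The case $t=0$ follows from Assumption 1. For the induction step, condition on $\mathcal F_{t-1}$, which fixes the candidates and $q_t$. Fix $k\in\{0,\dots,K\}$ and put $F=F_{t,k}$.

Let $U,R,N$ be independent Poisson processes with intensities $nQ|_{F^c}$, $nQ|_F$ and $nQ|_F$. Then $U+R$ is a fresh set. By the induction hypothesis and Algorithm 1, every measurable $\psi\ge0$ satisfies
$$\mathbb E\bigl[\mathbf 1\{y_t=k\}\psi(R_t,S_t)\bigr]=\mathbb E\bigl[g_{t-1}(U+R)\,q_t(k\mid U+R)\,\psi(R,U+N)\bigr].$$
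The set $S=U+N$ is also fresh, it is independent of $R$, and $U=S|_{F^c}$. Bayes' formula now gives (5). Its normalizing constant is almost surely positive and finite, so $g_t$ is bounded.

Adding a task in $F_t$ does not change (5). For a task $w\notin F_t$, we have $A_t(w)=A_{t-1}(w)$. If this outcome is 1, both nonnegative factors in (5) weakly increase when $w$ is added. This follows from the induction hypothesis for the first factor and from Definition 1 for the second. If the outcome is 0, both weakly decrease. Hence $g_t$ favors $A_t$. ∎

*Proof of Theorem 1.* Condition on $\mathcal F_t$. For bounded $\phi$, apply Harris–FKG to $g_t$ and $-\phi$ with $G=\{w:A_t(w)=1\}$. This gives
$$\mathbb E\phi(S_t)=\mathbb E[g_t(S^\star)\phi(S^\star)]\le\mathbb Eg_t(S^\star)\,\mathbb E\phi(S^\star)=\mathbb E\phi(S^\star).$$
Truncation and monotone convergence extend (1) to all $\phi\ge0$.

One extra coin adds either zero or one head, so
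$$\pi(a+1,b)\le\pi(a,b)\le\pi(a,b+1).\tag{6}$$
Adding a task outside $F_{t,k}$ leaves the counts of candidate $k$ unchanged. If the incumbent fails that task, each other candidate receives a win or nothing. By (6), the set of passing candidates can only grow, and their scores can only rise. So the event $\{y_t=k\}$ cannot be created. If the incumbent passes the task, each other candidate receives a loss or nothing, and the event cannot be destroyed. The same reasoning covers $k=0$, so the sign gate is monotone.

By (6), the indicator that candidate $k$ passes opposes $A_{t-1}$. On a fresh set, given $n_++n_-$, the number of wins is binomial with success probability at most $\frac12$ whenever $\Delta_{t,k}\le0$. The candidate then passes with probability at most $\delta_t$. Applying (1) at time $t-1$ proves (2). Summing (2) over $t$ and $k$ proves the last claim. ∎

### A.3 Proof of the cumulative certificate

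*Proof of Proposition 1.* Put $Z_s=A_s-A_{s-1}$, which vanishes outside $F_s$. Given $\mathcal G_{s-1}$ and $y_s$, the set $N_s$ is Poisson with intensity $nQ|_{F_s}$. By the product formula, for each $\lambda=\pm2^{-j}$,
$$\prod_{s\le t}\Bigl[e^{-\lambda n\Delta_s}\prod_{w\in N_s}\bigl(1+\lambda Z_s(w)\bigr)\Bigr]$$
is a nonnegative martingale with mean one.

Apply Ville's inequality with $\beta=\alpha_c/[2j(j+1)]$, and use $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$. Except with probability $\beta$, for all $t$,
$$\lambda\bigl[a_t-b_t-n(V(A_t)-V(A_0))\bigr]\le\lambda^2(a_t+b_t)+\ln(1/\beta).$$
Divide by $|\lambda|$ and take a union bound over $j$ and both signs. ∎

### A.4 Power of the soft gate

Write $u=\epsilon(1-\kappa)$ and $v=\epsilon(1+\kappa)$. Since $L>3$, we have $u\le\epsilon\le\kappa/30$ and $v\le\kappa/20$.

Adding a task outside $F_{t,k}$ leaves $\omega_k$ unchanged. It weakly raises the other weights if the incumbent fails the task, and weakly lowers them otherwise. Hence the soft gate is monotone. Each $E_{t,k}$ opposes $A_{t-1}$, so (1) and the product formula give
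$$\mathbb E[E_{t,k}\mid\mathcal F_{t-1}]\le\exp\{\epsilon n(\Delta_{t,k}-\kappa d_{t,k})\}.\tag{7}$$

For a lower bound on $E_{t,k}$, we first control the effect of one task on the density. All $g_t$ are strictly positive for this gate. Let $\rho_t(w)=g_t(S_t+w)/g_t(S_t)$.

**Lemma A2 (Bias of one task).** *There are random functions $H_t\ge1$ such that, for every $w$,*
$$H_t(w)^{-2\epsilon}\le\rho_t(w)\le H_t(w)^{2\epsilon},\qquad \mathbb EH_t(w)\le t+1.$$

*Proof.* Let
$$h_t(w)=\sum_{k}q_t(k\mid S_{t-1})\mathbf 1\{w\in F_{t,k}\}=\mathbb P(w\in F_t\mid\mathcal G_{t-1}).$$
This is less than 1 because $\omega_0=1$. Set $H_0=1$. Set $H_t(w)=1$ if $w\in F_t$, and $H_t(w)=H_{t-1}(w)/(1-h_t(w))$ otherwise. Then
$$\mathbb E[H_t(w)\mid\mathcal G_{t-1}]=h_t(w)+H_{t-1}(w),$$
which gives the moment bound.

By (5), $\rho_t(w)=1$ for $w\in F_t$. For $w\notin F_t$, the identity $S_t|_{F_t^c}+R_t=S_{t-1}$ gives
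$$\frac{\rho_t(w)}{\rho_{t-1}(w)}=\frac{q_t(y_t\mid S_{t-1}+w)}{q_t(y_t\mid S_{t-1})}=\begin{cases}(1+uh_t(w))^{-1},&A_{t-1}(w)=0,\\(1-vh_t(w))^{-1},&A_{t-1}(w)=1.\end{cases}$$
For $0\le h<1$, we have $1+uh\le(1-h)^{-u}$ and $1-vh\ge(1-h)^v$. Since $u,v\le2\epsilon$, induction completes the proof. ∎

**Lemma A3 (Counts in an adaptively chosen region).** *Let $t<T$, let $G$ be a region determined by $\mathcal F_t$, and put $\mu=nQ(G)$, $X=S_t(G)$ and $m=\lceil1/\epsilon\rceil$. Each of the events*
$$X\le e^{-3\epsilon L}\mu-m,\qquad X\ge e^{3\epsilon L}(\mu+1)+m$$
*has probability at most $4nTe^{-L}$.*

*Proof.* Put $Y=ne^{-L}\int H_t\,dQ$. Lemma A2 gives $\mathbb EY\le nTe^{-L}$. Until the last step we condition on $\mathcal F_t$, and we may assume $\mu>0$.

Let $\Lambda=n\int_G\rho_t\,dQ$. The Mecke equation, applied to $f(w,S)=\mathbf 1_G(w)\,g_t(S)\,\psi(S(G))$, gives
$$\mathbb E[X\psi(X)]=\mathbb E[\Lambda\psi(X+1)]\qquad\text{for all }\psi\ge0.\tag{8}$$
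The average of $H_t$ over $G$ is at most $Ye^L/\mu$. Lemma A2 and Jensen's inequality therefore give
$$\mu\,(Ye^L/\mu)^{-2\epsilon}\le\Lambda\le\mu\,(Ye^L/\mu)^{2\epsilon}.$$
Put $\mu_-=e^{-2\epsilon L}\mu$ and $\mu_+=e^{2\epsilon L}(\mu+1)$. Using $Y^{2\epsilon}\le1+2\epsilon Y$ and $Y^{-2\epsilon}\ge1-2\epsilon Y$, we obtain
$$\Lambda\le\mu_+(1+2\epsilon Y),\qquad\text{and}\qquad\Lambda\ge\mu_-(1-2\epsilon Y)\ \text{ if }\mu\ge1.$$
Write $b=2\epsilon\,\mathbb E[Y\mid\mathcal F_t]$.

The first event is empty if $\mu<1$. Otherwise, for real $x$ with $x+1\le e^{-\epsilon L}\mu_-$, equation (8) gives
$$\mu_-\bigl(\mathbb P(X\le x)-b\bigr)\le\mathbb E[\Lambda\mathbf 1\{X\le x\}]=\mathbb E[X\mathbf 1\{X\le x+1\}]\le e^{-\epsilon L}\mu_-\,\mathbb P(X\le x+1).$$
Iterating $m$ times bounds the probability of the first event by $e^{-L}+mb$.

Similarly, for $x\ge e^{\epsilon L}\mu_+$,
$$e^{\epsilon L}\mu_+\,\mathbb P(X\ge x+1)\le\mathbb E[X\mathbf 1\{X\ge x+1\}]=\mathbb E[\Lambda\mathbf 1\{X\ge x\}]\le\mu_+\bigl(\mathbb P(X\ge x)+b\bigr).$$
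Iterating gives the same bound for the second event. Finally, average over $\mathcal F_t$ and use $2\epsilon m\le3$. ∎

*Proof of Theorem 2.* We have $q_t(k\mid S_{t-1})\le\delta E_{t,k}$. By (7), a candidate with $\Delta_{t,k}\le\kappa d_{t,k}$ is promoted with conditional probability at most $\delta$. Hence part 1 fails with probability at most $\alpha/2$.

For part 2, apply Lemma A3 to the win region and the loss region of candidate $(t,k)$, with masses $p_+$ and $p_-$. Since $3\epsilon L=0.3\kappa$, except with probability $8nTe^{-L}$,
$$n_{+,k}\ge e^{-0.3\kappa}np_+-m,\qquad n_{-,k}\le e^{0.3\kappa}(np_-+1)+m.$$
The inequalities $\ln(1+u)\ge u(1-u)$ and $-\ln(1-v)\le v/(1-v)$ give
$$e^{-0.3\kappa}\ln(1+u)\ge\epsilon(1-0.3\kappa)(1-\kappa)(1-\kappa/30)\ge\epsilon(1-2\kappa),$$
$$-e^{0.3\kappa}\ln(1-v)\le\epsilon\,\frac{e^{0.3\kappa}(1+\kappa)}{1-\kappa/20}\le\epsilon(1+2\kappa).$$
The last inequality holds because the fraction is convex in $\kappa$, equals 1 at $\kappa=0$, and is below 2 at $\kappa=\frac12$. The additive terms reduce $\ln E_{t,k}$ by at most $2\epsilon m/(1-v)+2\epsilon<3$. Therefore
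$$\ln E_{t,k}\ge\epsilon n(\Delta_{t,k}-2\kappa d_{t,k})-3.\tag{9}$$

By (7) and Markov's inequality, $\ln E_{t,k}\le\epsilon n\Delta_{t,k}+L$ except with probability $e^{-L}$. Also, $\omega_{y_t}\ge e^{-L}\max_j\omega_j$ except with probability $Ke^{-L}$ in each round. When all these events hold, every $k\ge1$ satisfies
$$\epsilon n\Delta_t+L\ge\ln(\omega_{y_t}/\delta)\ge\ln E_{t,k}-L.$$
If $y_t=0$, the first inequality uses $\ln(1/\delta)\le L$. Combining this with (9) and $2L+3\le3L$ proves part 2.

For part 3, let $W$ be the number of tasks that ever enter the benchmark. Successive conditioning shows that $2^W\exp\{-n(1+\sum_td_t)\}$ has mean one. Part 1 gives $\sum_td_t\le\kappa^{-1}\sum_t\Delta_t\le1/\kappa$. So, outside an additional event of probability $e^{-L}$,
$$W\le\frac{n+n/\kappa+L}{\ln2}\le\frac{3n}\kappa+2L.$$
The total failure probability is at most $\alpha/2+[TK(8nT+2)+1]e^{-L}\le\alpha$. ∎

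### A.5 Lower bound for partial replacement

*Proof of Theorem 3.* Let $Q$ be uniform on $[0,1]$, and let $A_0$ pass on exactly half of it. Let $\Phi$ be the standard normal distribution function, and put $z=\Phi^{-1}(1-\alpha/T)>0$ and $a=1/(8J)$. For part 1, take $J=1$.

For large $n$, choose the following disjoint regions. The failed half contains $G_1^+,\dots,G_J^+$ of mass $a$ each, $G_1',\dots,G_J'$ of mass $z\sqrt{2a/n}$ each, and a region $C$ of mass $\frac18$. The passed half contains $G_1^-,\dots,G_J^-$ of mass $a$ each.

The proposer acts as follows.

1. In round $j\le J$, it proposes to flip $G_j^+\cup G_j'\cup G_j^-$. Let $I$ be the set of rounds in which this is rejected.
2. In round $J+1$, it proposes to flip $C$ and all $G_j^+\cup G_j^-$ with $j\in I$.
3. If that candidate is promoted, it proposes in round $J+2$ to flip these same $G_j^+\cup G_j^-$ back.

The last candidate has zero population improvement.

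Fix $I\subseteq\{1,\dots,J\}$. Consider the deterministic schedule of flips and replacements in which exactly the rounds in $I$ are rejected among the first $J+1$. The probability that the run follows this schedule and then promotes in round $J+2$ equals the probability that, under the fixed schedule, all tests return these decisions.

Under the fixed schedule, different regions evolve independently and every benchmark is marginally a fresh set. Define
$$D_j=\frac{S_{j-1}(G_j^-)-S_{j-1}(G_j^+)}{\sqrt{2an}},\qquad D_j'=\frac{S_{J+1}(G_j^-)-S_{J+1}(G_j^+)}{\sqrt{2an}}.$$
Let $k_j\le J$ be the number of promotions in rounds $j+1,\dots,J$. For $j\in I$, a task in $G_j^\pm$ survives from $S_{j-1}$ to $S_{J+1}$ with probability $(1-r_\pm)(1-r_0)^{k_j}$. By the central limit theorem, the pairs $(D_j,D_j')$ converge jointly to independent bivariate normal pairs with standard marginals. For $j\in I$, their correlation is
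$$\tau_j=\tfrac c2(1-r_0)^{k_j}.$$

As the number of disagreements grows, the critical value of the sign test for $(n_+-n_-)/\sqrt{n_++n_-}$ tends to $z$. In round $j\le J$, this statistic is $z-D_j+o_P(1)$. In the limit, round $j$ is thus rejected exactly when $D_j>0$, so $I$ is uniformly distributed. The candidate in round $J+1$ has improvement $\frac18$ and passes with probability tending to one. For $I\neq\emptyset$, the final candidate passes in the limit exactly when
$$\Sigma=|I|^{-1/2}\sum_{j\in I}D_j'>z.$$

For part 1, take $I=\{1\}$. Then $\tau_1=c/2>0$, so
$$\mathbb P(D_1'>z\mid D_1>0)>\mathbb P(D_1'>z)=\alpha/T.$$
This contradicts (2) for large $n$.

For part 2, the condition $r_0\le1/(2J)$ gives $\tau_j\ge c/4$. In the limit,
$$\mathbb E[D_j'\mid D_j>0]=\tau_j\sqrt{2/\pi},\qquad\mathbb E[(D_j')^2\mid D_j>0]=1.$$
Conditionally on any $I$ with $|I|\ge J/4$, the variable $\Sigma$ therefore has variance at most 1 and mean at least
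$$\tfrac c4\sqrt{J/(2\pi)}\ge3\sqrt\ell.$$
Since $z\le\sqrt{2\ell}$, Chebyshev's inequality gives $\mathbb P(\Sigma\le z\mid I)\le1/(2\ell)$. Finally, $J\ge250\ell$, so Hoeffding's inequality gives $\mathbb P(|I|<J/4)\le e^{-J/8}\le1/(2\ell)$. ∎

**Remark 2 (Three score values).** Let $A_0$ score $\frac12$ everywhere, and replace every task whose score changes at a promotion. Let probe $j$ raise the score to 1 on $G_j^+\cup G_j'$ and lower it to 0 on $G_j^-$. The proposer can then skip step 2 and directly propose the opposite change on the rejected regions $G_j^\pm$. Their tasks were never replaced, so $\tau_j=1$, and the same calculation gives a false promotion with limiting probability at least $1-1/\ell$. The reduction in Remark 1 therefore cannot simply be omitted.

### A.6 Proof for a fixed benchmark

*Proof of Proposition 2.* The folds are independent fresh sets. Let $\Omega_t$ be the region of tasks that have flipped at least $m$ times by round $t$.

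A promotion exposes, for each $1\le j\le m$, the part of fold $j$ in the region that has just flipped for the $j$-th time. No earlier decision depended on this part, and its region is determined by the decisions so far. By independence of Poisson processes on disjoint regions and induction on $t$, the exposed parts are conditionally independent Poisson processes with intensity $nQ$ on their regions.

The run thus has the same law as SWAP with a gate that ignores the tasks in $\Omega_{t-1}$, together with a separate counter $x_t$. The increments of the counter are conditionally Poisson with mean $nQ(\Omega_t\setminus\Omega_{t-1})$ and independent of $S_t$. We may therefore add the counter to $\mathcal F_t$ without changing Lemma A1. The gate is monotone by the argument given for the sign gate.

The process $\exp\{(1-e^{-1})nQ(\Omega_t)-x_t\}$ is a martingale with mean one. By Ville's inequality, with probability at least $1-\alpha/2$,
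$$nQ(\Omega_t)\le z_t:=2\bigl(x_t+\ln(2/\alpha)\bigr)\qquad\text{for all }t.$$

Suppose $nQ(\Omega_{t-1})\le z_{t-1}$ and $\Delta_{t,k}\le0$. Both events belong to $\mathcal F_{t-1}$. The candidate's population gain outside $\Omega_{t-1}$ is then at most $z_{t-1}/n$. By (1) and the product formula,
$$\mathbb E\bigl[(1+\lambda)^{n_+}(1-\lambda)^{n_-}\mid\mathcal F_{t-1}\bigr]\le e^{\lambda z_{t-1}}.$$
By Markov's inequality, (4) holds with conditional probability at most $\alpha/[2Kt(t+1)]$. Summing over $t$ and $k$ contributes the remaining $\alpha/2$. ∎
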